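\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\se}{\sigma_\epsilon}
\DeclareMathOperator{\sign}{sign}

\title{A Quantitative Study of the SignGD Limit\\ for Adaptive Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the learning rate $\eta$ tends to $0$ and all other hyper-parameters are fixed, full-batch RMSprop and Adam converge to the flow $\dot x=-\nabla f/(|\nabla f|+\epsilon)$. The known error bounds blow up as $\epsilon\to0$, which is when this flow becomes sign gradient descent (signGD). We determine the joint dependence of the error on $\eta$ and $\epsilon$. Let $\beta$ and $\alpha$ be the first and second order momentum factors. For a class of $C^2$ objectives that includes the strongly convex ones, the error is at most a constant times
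\[
\eta+\min\{\eta^2/\epsilon,\ \eta^{2/3}\}+\mathbf 1_{\alpha\neq\beta}\,\eta\log(1/\epsilon).
\]
This holds for every $\epsilon\in(0,1]$ if $\beta\le\alpha$, and for $\epsilon\gtrsim\eta$ if $\beta>\alpha$. Partial derivatives may change sign, or vanish on whole time intervals, and the rate cannot be improved. For objectives with a bounded Lipschitz gradient, we find the exact condition under which the joint limit $\eta,\epsilon\to0$ is the signGD flow. No condition is needed if $\beta=\alpha$. The condition is $\eta\log(1/\epsilon)\to0$ if $\beta<\alpha$, and $\eta/\epsilon\to0$ if $\beta>\alpha$.
\end{abstract}

\section{Introduction}

RMSprop \citep{TH} and Adam \citep{KB} are often described as smoothed versions of signGD. \citet[Proposition 1]{MWE} gave this description a precise form. If $\nabla f$ is bounded and Lipschitz, and the momentum factors and the constant $\epsilon>0$ are fixed, then as $\eta\to0$ the iterates converge on bounded time intervals to the solution of $\dot x=-\nabla f/(|\nabla f|+\epsilon)$. They used the resemblance between this equation and the signGD flow to explain the fast initial convergence of both algorithms.

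Later work strengthened this limit theorem. \citet{CKS} obtained a modified equation with error $O(\eta^2)$. \citet{DJ24} identified the limiting vector field for stochastic gradients and proved convergence rates, and \citet{DJK} showed that Adam is an asymptotic pseudo-trajectory of its flow. All of these approximation results keep $\epsilon$ fixed. This is a real restriction. The estimate of \citet{MWE}, for example, contains a factor exponential in $1/\epsilon$, while the usual choice $\eta=10^{-3}$, $\epsilon=10^{-8}$ has $\epsilon\ll\eta$. \citet{DJ26} prove bounds for RMSprop that are uniform in $\epsilon$, but these concern the expected loss under non-degenerate gradient noise, and not the trajectory.

The difficulty lies at the zeros of the partial derivatives. Even for a quadratic objective, the signGD flow can reach a surface $\{\partial_if=0\}$ and then slide along it \citep{LMHG}. When $\epsilon\ll\eta$, the iterates oscillate around such a surface, and a single update need not be close to the velocity of the flow.

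Three earlier results on the update itself are closest to our method. \citet{XL} proved for $\beta\le\alpha$ that its time average is at most $1$, up to a term logarithmic in the second moment. They used this to identify the limits of AdamW, and showed that their conclusion can fail for $\beta>\alpha$. \citet{FH} isolated a lag term proportional to $\frac{d}{dt}\log|\partial_if|$ on intervals where the gradient keeps its sign, and observed that it vanishes exactly when $\alpha=\beta$. \citet{OG} expressed the update for $\alpha=\beta$ through a running mean and variance. These results do not bound the distance between the iterates and a flow. We bound this distance, sliding included, and show that the bound is optimal.

\paragraph{Contributions}
\begin{enumerate}
\item Under the assumption on $f$ used by \citet{MWE}, the iterates stay close to a curve that solves the limiting equation with a slightly perturbed gradient (Theorem~\ref{thm:back}). The constant depends neither on $\epsilon$ nor on the dimension.
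\item If the Hessian is positive definite on the coordinates whose partial derivatives vanish, the same bound holds for the distance to the flow itself (Theorem~\ref{thm:main}). The bound is optimal in both $\eta$ and $\epsilon$ (Theorem~\ref{thm:lower}). The exponent $2/3$ already occurs for a quadratic objective in three variables (Proposition~\ref{prop:quad}).
\item We give a necessary and sufficient condition on $(\eta,\epsilon)\to(0,0)$ for the limit to be the signGD flow (Theorem~\ref{thm:three}). It takes three different forms, according to the sign of $\alpha-\beta$.
\end{enumerate}

Following \citet{MWE}, we write $\beta\in[0,1)$ for $\beta_1$ and $\alpha\in(0,1)$ for $\beta_2$. Both are fixed throughout, and $\eta,\epsilon\in(0,1]$. Scalar functions act on vectors coordinate by coordinate. We write $\|\cdot\|$ for the maximum norm and for the matrix norm it induces.

\section{Preliminaries}

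\subsection{Adaptive gradient algorithms}
We use full gradients $g_k=\nabla f(x_k)$ and the standard zero initialization of both moments. The two algorithms can then be written as
\begin{equation}\label{eq:alg}
x_{k+1}=x_k-\eta u_k,\quad u_k=\frac{\hat m_k}{\omega_k\hat s_k+\epsilon},\quad
\hat m_k=\frac{\sum_{j=0}^k\beta^jg_{k-j}}{\sum_{j=0}^k\beta^j},\quad
\hat s_k=\Bigg(\frac{\sum_{j=0}^k\alpha^jg_{k-j}^2}{\sum_{j=0}^k\alpha^j}\Bigg)^{1/2},
\end{equation}
with the following choices.
\begin{itemize}
\item {\bf RMSprop:} $\beta=0$ and $\omega_k=\sqrt{1-\alpha^{k+1}}$.
\item {\bf Adam} (with bias correction){\bf :} $\omega_k=1$.
\end{itemize}
Statements apply to both algorithms unless one is named. We set $X(t)=x_k$ for $t\in[k\eta,(k+1)\eta)$, and we assume that
\begin{equation}\tag{A}\label{A}
\|\nabla f(x)\|\le M,\qquad \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\RR^d .
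\end{equation}
In examples, a function with unbounded gradient is understood to be smoothly cut off outside a bounded set that contains the trajectories under discussion.

\subsection{Continuous-time limits}
Let $\se(g)=g/(|g|+\epsilon)$. For $\epsilon=0$, let $\sigma_0(g)=\sign g$ if $g\ne0$ and $\sigma_0(0)=[-1,1]$. We consider
\begin{equation}\label{eq:flow}
\dot x\in-\se(\nabla f(x)).
\end{equation}
For $\epsilon>0$ this is an ordinary differential equation, and $x^\epsilon$ denotes its solution from $x_0$. For $\epsilon=0$ it is the \emph{signGD flow}. Its solutions need not be unique, as $f(x)=-x^2/2$ with $x_0=0$ shows.

A Lipschitz curve $y$ is a \emph{$\delta$-solution} of \eqref{eq:flow} if for almost every $t$ there is a vector $\xi$ with $\|\xi\|\le\delta$ and $\dot y(t)\in-\se(\nabla f(y(t))+\xi)$. Every $\delta$-solution has $\|\dot y\|\le1$.

We will compare the error
\[
\cE=\sup_{t\in[0,T]}\|X(t)-x^\epsilon(t)\|
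\]
with the rate
\begin{equation}\label{eq:R}
R=R(\eta,\epsilon)=\eta+r+\mathbf 1_{\alpha\ne\beta}\,\eta\log\frac1\epsilon,
\qquad\text{where}\quad r=\min\Big\{\frac{\eta^2}{\epsilon},\ \eta^{2/3}\Big\}.
\end{equation}
The difference between the two memory lengths is denoted by
\[
\theta=\frac{\alpha}{1-\alpha}-\frac{\beta}{1-\beta}.
\]

\section{Adam and signGD: Error bounds for small $\epsilon$}

The first result needs nothing beyond \eqref{A}.

\begin{theorem}\label{thm:back}
There is a constant $C_*=C_*(\alpha,\beta)$ with the following property. Assume \eqref{A} and
\begin{equation}\label{eq:adm}
\beta\le\alpha\qquad\text{or}\qquad\epsilon\ge C_*L\eta .
\end{equation}
Then for every $T>0$ there is a $CR$-solution $y$ of \eqref{eq:flow} on $[0,T]$ with $y(0)=x_0$ and
\[
\sup_{t\in[0,T]}\|X(t)-y(t)\|\le CR .
\]
The constant $C$ depends only on $\alpha,\beta,L,M,T$.
\end{theorem}

The proof is in Appendix~\ref{app:back}. Its idea is as follows. Where $|g_k|\gg\eta$, the size of the update differs from $\se(|g_k|)$ mainly through two terms. One is $\theta$ times the increment of a logarithm. It telescopes and produces $\eta\log(1/\epsilon)$. The other is $O(\eta^2/g_k^2)$ and does not average out. Allowing a perturbation $\gamma$ of the gradient disposes of the region $|g_k|\lesssim\gamma$, and leaves an error $\eta^2/\gamma^2$ outside it. The two costs balance at $\gamma=\eta^{2/3}$.

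\paragraph{Stability of the flow}
To pass from $y$ to $x^\epsilon$ we need a replacement for Gronwall's inequality, because the Lipschitz constant of $\se$ is $1/\epsilon$. For $f\in C^2$, let $I(x)=\{i:\partial_if(x)=0\}$. We call $x$ \emph{regular} if $I(x)$ is empty or the principal submatrix of $\nabla^2f(x)$ indexed by $I(x)$ is positive definite. All points are regular where $f$ is strongly convex. Convexity is not required, however, and any number of partial derivatives may vanish together.

\begin{proposition}\label{prop:stab}
Let $f\in C^2$ satisfy \eqref{A}, let $\cK$ be a compact set of regular points, and let $T>0$. There is $C=C(f,\cK,T)$ such that, for every $\epsilon\in[0,1]$, every solution $x:[0,T]\to\cK$ of \eqref{eq:flow} and every $\delta$-solution $y:[0,T]\to\RR^d$,
\[
\sup_{t\in[0,T]}\|y(t)-x(t)\|\le C\big(\|y(0)-x(0)\|+\delta\big).
\]
\end{proposition}

The proof, in Appendix~\ref{app:stab}, adapts the invariant convex set method that \citet{DI} introduced for the Skorokhod problem. For a positive definite quadratic and $\epsilon=0$, a linear change of variables turns \eqref{eq:flow} into a piecewise constant subgradient system, and a closely related estimate for those systems is due to \citet{STG}.

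Applying Proposition~\ref{prop:stab} to the curve from Theorem~\ref{thm:back} gives our main estimate.

\begin{theorem}\label{thm:main}
Let $f,\cK,T$ be as in Proposition~\ref{prop:stab}. If \eqref{eq:adm} holds and $x^\epsilon([0,T])\subset\cK$, then
\[
\sup_{t\in[0,T]}\|X(t)-x^\epsilon(t)\|\le
C\Big(\eta+\min\Big\{\frac{\eta^2}{\epsilon},\eta^{2/3}\Big\}+\mathbf 1_{\alpha\ne\beta}\,\eta\log\frac1\epsilon\Big),
\]
where $C=C(f,\cK,T,\alpha,\beta)$ is independent of $\eta$, $\epsilon$ and $x_0$.
\end{theorem}

In particular, when $\alpha=\beta$ the error is $O(\eta^{2/3})$ uniformly in $\epsilon\in(0,1]$. The iterates can also be compared directly with the signGD flow.

\begin{corollary}\label{cor:sign}
Let $f,\cK,T$ be as above, and let $x^0:[0,T]\to\cK$ solve the signGD flow from $x_0$. Then $x^0$ is the only solution from $x_0$, and $\sup_{[0,T]}\|x^\epsilon-x^0\|\le C\sqrt\epsilon$. If \eqref{eq:adm} holds, then
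\[
\sup_{t\in[0,T]}\|X(t)-x^0(t)\|\le C(R+\sqrt\epsilon).
\]
\end{corollary}

\begin{proof}
Uniqueness is the case $\delta=0$ of Proposition~\ref{prop:stab}. Let $y$ be a $\delta$-solution from $x_0$ with parameter $\epsilon>0$. Replace $\dot y_i$ by its sign whenever $|\dot y_i|>\se(\sqrt\epsilon)$, and integrate from $x_0$. Since $1-\se(\sqrt\epsilon)\le\sqrt\epsilon$, the new curve is within $T\sqrt\epsilon$ of $y$. Where $\dot y_i$ was not replaced, the argument of $\se$ has modulus at most $\sqrt\epsilon$. So the new curve is a $(\delta+(1+LT)\sqrt\epsilon)$-solution of the signGD flow, and Proposition~\ref{prop:stab} applies to it. Take $y=x^\epsilon$ for the first bound, and the curve from Theorem~\ref{thm:back} for the second.
\end{proof}

\section{Adam: The limit for different values of $\alpha$ and $\beta$}

\subsection{Optimality of the rate}
The next theorem shows that Theorem~\ref{thm:main} becomes false if $R$ is replaced by a rate that is $o(\min\{1,R\})$ along even one sequence of hyper-parameters in its range. A subscript $n$ refers to the run with parameters $(\eta_n,\epsilon_n)$.

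\begin{theorem}\label{thm:lower}
Let $T=1$, $\eta_n\to0$ and $\epsilon_n\in(0,1]$, with $\eta_n=O(\epsilon_n)$ if $\beta>\alpha$. Let $b_n>0$ tend to $0$ arbitrarily slowly. There are a function $f\in C^2(\RR^4)$ satisfying \eqref{A}, with positive definite Hessian on $[-5,5]^4$, and initial points $x_{0,n}\in[-4,4]^4$, such that
\[
\cE_n\ge b_n\min\{1,R_n\}\qquad\text{for infinitely many }n .
\]
\end{theorem}

The exponent $2/3$ is not caused by a lack of smoothness.

\begin{proposition}\label{prop:quad}
Consider Adam with $\beta=0$ on $f(x)=\frac12x_1^2+\frac12(x_2-x_1+x_3)^2+\frac12x_3^2$, and let $T=1$. If $\eta_n\to0$ and $\epsilon_n/\eta_n\to0$, there are $c>0$ and initial points tending to $(3,3,0)$ such that $\cE_n\ge c\min\{\eta_n^2/\epsilon_n,\eta_n^{2/3}\}$ for all large $n$.
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}. In the quadratic example, $x_2$ needs full speed to keep up with $x_1$. The oscillation of $x_3$ inflates the second moment of $\partial_2f$, and $x_2$ falls behind. With $\epsilon=\eta^2$, Corollary~\ref{cor:sign} shows that the distance to the signGD flow is of exact order $\eta^{2/3}$. Discrete signGD is more accurate. Its linear interpolation is an $L\eta$-solution, so its error is $O(\eta)$ by Proposition~\ref{prop:stab}.

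\subsection{Three regimes}
We return to the whole class \eqref{A}. A sequence $(\eta_n,\epsilon_n)\to(0,0)$ \emph{has the signGD limit} if the following holds for every dimension, every $f$ satisfying \eqref{A}, every $T>0$ and all initial points $x_{0,n}\to x_0$: the uniform distance on $[0,T]$ from $X_n$ to the set of solutions of the signGD flow from $x_0$ tends to $0$.

\begin{theorem}\label{thm:three}
Let $(\eta_n,\epsilon_n)\to(0,0)$.
\begin{enumerate}
\item If $\beta=\alpha$, the sequence has the signGD limit.
\item If $\beta<\alpha$, it has the signGD limit if and only if $\eta_n\log(1/\epsilon_n)\to0$.
\item If $\beta>\alpha$, it has the signGD limit if and only if $\eta_n/\epsilon_n\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of sufficiency]
In each case $R_n\to0$, and \eqref{eq:adm} holds for large $n$. The curves $y_n$ from Theorem~\ref{thm:back} are $1$-Lipschitz. So every subsequence has a further subsequence along which $y_n$, and hence $X_n$, converges uniformly to a $1$-Lipschitz curve $y$ with $y(0)=x_0$. Near a time $t$ with $\partial_if(y(t))\neq0$, the $i$-th component of $\dot y_n$ converges uniformly to $-\sign\partial_if(y(t))$. At all other times the signGD flow only requires $|\dot y_i|\le1$. Hence $y$ is a solution.
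\end{proof}

Necessity is proved in Appendix~\ref{app:three}. The counterexamples make one coordinate move at an average speed that exceeds $1$ by a fixed amount, which no solution of \eqref{eq:flow} can do.

Theorem~\ref{thm:three} carries the finite-time convergence result of \citet{MWE} from the flow to the algorithms. Let $f^*=\inf f$, and suppose that $\|\nabla f\|_2^2\ge\mu(f-f^*)$ within distance $T$ of $x_0$. Every solution of the signGD flow satisfies $\frac{d}{dt}f=-\|\nabla f\|_1\le-\sqrt{\mu(f-f^*)}$ almost everywhere. Along any sequence that has the signGD limit, we therefore have
\[
\limsup_{n\to\infty}f(X_n(t))-f^*\le\Big(\sqrt{f(x_0)-f^*}-\tfrac{\sqrt\mu}{2}\,t\Big)_+^2,\qquad t\in[0,T].
\]

\section{Discussion}
We have found the optimal error rate for the small learning rate limit of RMSprop and Adam, jointly in $\eta$ and $\epsilon$. For $\beta\le\alpha$ the signGD description remains valid when $\epsilon$ is far smaller than $\eta$. Equal momentum factors are the only choice for which it holds with no relation between the two.

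The cases $\beta<\alpha$, $\beta=\alpha$ and $\beta>\alpha$ are ordered like the spike, oscillation and divergence regimes observed by \citet{MWE}. Those observations concern a fixed learning rate and long times, and we have not derived them. Our constants also depend on $\alpha$ and $\beta$ and are large when these are close to $1$. The constant in Proposition~\ref{prop:stab} depends on the dimension and on the conditioning of the Hessian.

Some questions remain open. Our upper bounds are locally uniform in the initial point, and our counterexamples let that point vary with $n$. We have not studied optimality for a single fixed initial point. We have exhibited the exponent $2/3$ on a quadratic only for $\beta=0$. Finally, when $\beta>\alpha$ and $\epsilon$ is a large power of $\eta$, our counterexample is not strongly convex, and we do not know whether strong convexity restores the limit.

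\appendix

\section{Proof of Theorem~\ref{thm:back}}\label{app:back}

We work with one coordinate and write $\Delta a_k=a_k-a_{k-1}$. Let $g_0,\dots,g_N$ be real numbers with $|\Delta g_k|\le\ell$, and put $g_k=g_0$ for $k<0$. In the three lemmas below, constants depend only on $\alpha$ and $\beta$. Let $(\cB a)_k=(1-\beta)\sum_{j\ge0}\beta^ja_{k-j}$, and define
\[
m=\cB g,\quad s_k=\Big((1-\alpha)\sum_{j\ge0}\alpha^jg_{k-j}^2\Big)^{1/2},\quad z=\cB s,\quad
\bar u_k=\frac{m_k}{s_k+\epsilon},\quad \Psi_k=\log(z_k+\epsilon).
\]
We have $|g_{k-j}-g_k|\le j\ell$, and all the averaging weights have uniformly bounded second moments in $j$. By Minkowski's inequality there is thus a constant $K\ge1$ such that
\begin{equation}\label{eq:close}
\begin{gathered}
m_k\text{ and }\hat m_k\text{ are within }K\ell\text{ of }g_k,\\
\hat s_k,\ s_k,\ s_{k-1},\ z_k\text{ and }z_{k-1}\text{ are within }K\ell\text{ of }|g_k|.
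\end{gathered}
\end{equation}

\begin{lemma}\label{lem:bdd}
Let $U=2/(1-\alpha)$. Then $|u_k|,|\bar u_k|\le U$ if $\beta\le\alpha$, or if $\epsilon\ge2K\ell$, or if $g_0,\dots,g_k\ge2K\ell$.
\end{lemma}

\begin{proof}
Note that $\omega_k\ge\sqrt{1-\alpha}$. If $\beta\le\alpha$, Jensen's inequality gives $\hat m_k^2\le\sum_{j\le k}\alpha^jg_{k-j}^2\le\hat s_k^2/(1-\alpha)$. In the other two cases, \eqref{eq:close} gives $|\hat m_k|\le\hat s_k+2K\ell\le2\hat s_k+\epsilon$. The same arguments apply to $m_k$ and $s_k$.
\end{proof}

The next identity refines the averaged bound of \citet{XL}. It is also a discrete form of the lag expansion of \citet{FH} that remains valid across sign changes.

\begin{lemma}\label{lem:id}
There are $D_k,E_k\ge0$ such that
\begin{equation}\label{eq:id}
|\bar u_k|=\se(s_k)+\theta\,\Delta\Psi_k-\Gamma_k,\qquad \Gamma_k=\theta E_k+\frac{D_k}{s_k+\epsilon}.
\end{equation}
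They satisfy $|g_k|D_k\le C\ell^2$ and $s_kD_k\ge c\,(s_{k-1}-|g_k|)^2$ with $c>0$. If $|g_k|+\epsilon\ge2K\ell$, then $E_k\le C\ell^2/(|g_k|+\epsilon)^2$. In particular,
\begin{equation}\label{eq:Gamma}
|\Gamma_k|\le\frac{C\ell^2}{|g_k|(|g_k|+\epsilon)}\qquad\text{if }|g_k|\ge2K\ell .
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
D_k=s_k+\theta\Delta z_k-|m_k|,\qquad
E_k=\Delta\Psi_k-\frac{\Delta z_k}{s_k+\epsilon}=\int_{z_{k-1}}^{z_k}\frac{s_k-\zeta}{(\zeta+\epsilon)(s_k+\epsilon)}\,d\zeta .
\]
Then \eqref{eq:id} holds. The number $z_k=\beta z_{k-1}+(1-\beta)s_k$ lies between $z_{k-1}$ and $s_k$. Hence $E_k\ge0$, and the upper bound on $E_k$ follows from \eqref{eq:close}.

For $D_k$, put $\tilde s_k=\alpha s_{k-1}+(1-\alpha)|g_k|$ and
\[
J_k=\frac{s_k-\tilde s_k}{1-\alpha}=s_k+\frac{\alpha}{1-\alpha}\Delta s_k-|g_k| .
\]
From $s_k^2=\alpha s_{k-1}^2+(1-\alpha)g_k^2$ we get $s_k^2-\tilde s_k^2=\alpha(1-\alpha)(s_{k-1}-|g_k|)^2$. Therefore $J_k\ge0$ and
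\begin{equation}\label{eq:J}
s_kJ_k\le\alpha(s_{k-1}-|g_k|)^2\le2s_kJ_k .
\end{equation}
By \eqref{eq:close}, $J_k\le C\ell$ and $s_kJ_k\le C\ell^2$. Now apply $\cB$ to the second expression for $J_k$, and use $s_k=z_k+\frac{\beta}{1-\beta}\Delta z_k$. This gives
\[
D_k=(\cB J)_k+\big((\cB|g|)_k-|m_k|\big).
\]
Both terms are nonnegative. So $D_k\ge(1-\beta)J_k$, and the lower bound follows from \eqref{eq:J}.

For the upper bound, $|g_k|J_{k-j}\le(s_{k-j}+(K+j)\ell)J_{k-j}\le C(1+j)\ell^2$, which handles the first term. The second term is at most $2(1-\beta)\sum\beta^j|g_{k-j}|$ when $g_k\neq0$, where the sum is over those $j$ with $g_kg_{k-j}<0$. For such $j$ we have $|g_k|+|g_{k-j}|\le j\ell$, so $|g_k||g_{k-j}|\le j^2\ell^2$. Summing over $j$ gives $|g_k|D_k\le C\ell^2$.
\end{proof}

\paragraph{The case $\alpha=\beta$}
In this case, and for the rest of this appendix only, we replace $(m_k,s_k,\bar u_k)$ by $(\hat m_k,\hat s_k,u_k)$. Since $\theta=0$, \eqref{eq:id} holds with $D_k=\hat s_k-|\hat m_k|\in[0,2K\ell]$. The quantity $\hat s_k^2-\hat m_k^2$ is a weighted variance of $g_0,\dots,g_k$, as in \citet{OG}, and it is at most $C\ell^2$. Thus $|g_k|D_k\le(\hat s_k+K\ell)D_k\le C\ell^2$, and \eqref{eq:Gamma} still holds.

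\medskip
We next turn the identity for $|\bar u_k|$ into an inequality for $\bar u_k$.

\begin{lemma}\label{lem:pot}
The following holds for a sufficiently large constant $A\ge4K$. Let $\gamma\ge A\ell$, and assume $\gamma\le\epsilon$ if $\theta<0$. Suppose that either
\[
\text{\rm(i)}\quad\gamma\ge A\ell^2/\epsilon\ \text{ and }\ \rho=0,\qquad\text{or}\qquad\text{\rm(ii)}\quad\rho=A\ell^2/\gamma^2 .
\]
Let $\chi_k=1$ if $g_k\ge-\gamma$ and $\chi_k=-1$ otherwise, and let $\Phi_k=\theta\chi_k\big(\Psi_k-\log(\gamma+\epsilon)\big)$. Then
\[
\bar u_k\le\se(g_k+4\gamma)+\Delta\Phi_k+\rho,\qquad 0\le k\le N.
\]
\end{lemma}

\begin{proof}
Recall that $\se'(g)=\epsilon/(|g|+\epsilon)^2$. There are three cases.

\emph{Suppose $\chi_k=\chi_{k-1}=1$.} Then $s_k\le|g_k|+\gamma\le g_k+3\gamma$, so \eqref{eq:id} gives $\bar u_k\le\se(g_k+3\gamma)+\Delta\Phi_k-\Gamma_k$. If $\theta\ge0$, then $\Gamma_k\ge0$ and we are done. If $\theta<0$, then $\epsilon\ge\gamma\ge A\ell$, and for large $A$
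\[
-\Gamma_k\le|\theta|E_k\le\frac{C\ell^2}{(|g_k|+\epsilon)^2}\le\frac{\gamma\epsilon}{25(|g_k|+\epsilon)^2}\le\se(g_k+4\gamma)-\se(g_k+3\gamma).
\]

\emph{Suppose $\chi_k=\chi_{k-1}=-1$.} Then $m_k<0$ and $-s_k\le g_k+\gamma$, so \eqref{eq:id} gives $\bar u_k\le\se(g_k+\gamma)+\Delta\Phi_k+\Gamma_k$. Under (ii), \eqref{eq:Gamma} gives $\Gamma_k\le\rho$ for large $A$. Under (i), it gives
\[
\Gamma_k\le\frac{C\epsilon}{(|g_k|+\epsilon)^2}\Big(\frac{\ell^2}{\epsilon}+\frac{\ell^2}{|g_k|}\Big)
\le\frac{2C}{A}\,\frac{\gamma\epsilon}{(|g_k|+\epsilon)^2}\le\se(g_k+2\gamma)-\se(g_k+\gamma).
\]
The last step uses $A\ge2C$ and the fact that all points of $[g_k+\gamma,g_k+2\gamma]$ have modulus at most $|g_k|$.

\emph{Suppose $\chi_k\ne\chi_{k-1}$.} Then $|g_k+\gamma|\le\ell$. By \eqref{eq:close}, $\bar u_k<0$, and $z_k,z_{k-1}$ are within $2K\ell\le\gamma/2$ of $\gamma$. For large $A$ it follows that
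\[
|\Delta\Phi_k|\le\frac{8|\theta|K\ell}{\gamma+\epsilon}\le\se(\gamma)\le\se(g_k+4\gamma).
\]
The right side of the claimed inequality is therefore nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:back}]
Constants may now depend on $L,M,T$ as well. Let $C_*=AU$, $\ell=LU\eta$ and $N=\lfloor T/\eta\rfloor$. The update $u_k$ involves only $g_0,\dots,g_k$. So Lemma~\ref{lem:bdd} and induction on $k$ give $\|u_k\|\le U$ and $\|\Delta g_k\|\le\ell$ for all $k$. Fix a coordinate, and apply Lemma~\ref{lem:pot} with
\[
(\gamma,\rho)=\begin{cases}
(A\ell,\ 0)&\text{if }\theta<0,\\
(A\max\{\ell,\ell^2/\epsilon\},\ 0)&\text{if }\theta\ge0\text{ and }\epsilon\ge\eta^{4/3},\\
(A\ell\eta^{-1/3},\ \eta^{2/3}/A)&\text{if }\theta\ge0\text{ and }\epsilon<\eta^{4/3}.
\end{cases}
\]
In the first case the hypotheses hold because $\epsilon\ge A\ell$ by \eqref{eq:adm}. In all cases $\gamma+\rho\le C(\eta+r)$. Since $0\le z_k\le M$, we also have $|\Phi_k|\le|\theta|\log(1+C/\epsilon)$.

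If $\alpha=\beta$, then $u_k=\bar u_k$. Otherwise let $\lambda=\max\{\alpha,\beta\}$. The relations
\begin{equation}\label{eq:start}
m_k=(1-\beta^{k+1})\hat m_k+\beta^{k+1}g_0,\qquad s_k^2=(1-\alpha^{k+1})\hat s_k^2+\alpha^{k+1}g_0^2
\end{equation}
give $|m_k-\hat m_k|+|s_k-\omega_k\hat s_k|\le3M\lambda^{k/2}$ for both algorithms. Hence $|u_k-\bar u_k|\le U\min\{2,3M\lambda^{k/2}/\epsilon\}$, and $\sum_k|u_k-\bar u_k|\le C(1+\log(1/\epsilon))$.

Put $w_k^\pm=\se(g_k\pm4\gamma)$. Summing the inequality of Lemma~\ref{lem:pot}, once for $g$ and once for $-g$, we find a number $B\le CR/\eta$ such that
\begin{equation}\label{eq:int}
\sum_{k=a}^b(u_k-w_k^+)\le B,\qquad\sum_{k=a}^b(w_k^--u_k)\le B\qquad\text{for all }0\le a\le b\le N .
\end{equation}

Set $e_0=0$. Recursively, let $w_k$ be the point of $[w_k^-,w_k^+]$ nearest to $e_k+u_k$, and let $e_{k+1}=e_k+u_k-w_k$. We claim that $|e_k|\le B$. Suppose $e_{b+1}>0$, and let $a\le b$ be the last index with $e_a\le0$. For $a\le k\le b$ we have $e_{k+1}>0$, which forces $w_k=w_k^+$. So $e_{b+1}\le B$ by \eqref{eq:int}. The lower bound is symmetric.

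Do this in every coordinate, and define $y$ by $y(0)=x_0$ and $\dot y=-w_k$ on $(k\eta,(k+1)\eta)$. Then $y(k\eta)-x_k=\eta e_k$, so $\|y-X\|\le\eta(B+1)$ on $[0,T]$. Moreover $w_k=\se(\nabla f(x_k)+\xi_k)$ for some $\xi_k$ with $\|\xi_k\|\le4\gamma$. Hence $y$ is a $\delta$-solution with $\delta=4\gamma+L\eta(B+1)\le CR$.
\end{proof}

\section{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

The following lemma uses only the signs of the velocities, and not their sizes. This is why the final estimate is uniform in $\epsilon$.

\begin{lemma}\label{lem:lyap}
For every symmetric positive definite matrix $H$ there is a constant $C_H$ with the following property. Let $e$ be a Lipschitz curve on $[t_0,t_1]$. Suppose that for almost every $t$ there is $\xi$ with $\|\xi\|\le\kappa$ and $\dot e_i\,(He+\xi)_i\le0$ for all $i$. Then $\|e(t)\|\le C_H(\|e(t_0)\|+\kappa)$ on $[t_0,t_1]$.
\end{lemma}

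\begin{proof}
We may assume $\kappa>0$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $H$, and let $|e|_H^2=e^THe$. For an index set $S$, let $\Pi_S$ be the $H$-orthogonal projection onto the vectors supported on $S$. Define
\[
c_0=0,\qquad c_{j+1}=c_j+\frac{(\sqrt{\mu_+c_j}+2\kappa)^2}{\mu_-},\qquad
V(e)=\max_S\big\{|e-\Pi_Se|_H^2+c_{|S|}\big\}.
\]
Each $c_j$ is $\kappa^2$ times a constant depending on $H$. So $|e|_H^2\le V(e)\le|e|_H^2+C\kappa^2$, and it suffices to show that the Lipschitz function $V(e(t))$ is nonincreasing.

Fix a time at which $e$ and $V(e)$ are differentiable and the hypothesis holds. Let $S$ attain the maximum at that time, and put $j=|S|$ and $\nu=H(e-\Pi_Se)$. Then $\frac{d}{dt}V(e)=2\nu\cdot\dot e$, and $\nu_i=0$ for $i\in S$.

Comparing $S$ with the empty set gives $|\Pi_Se|_H^2\le c_j$. Hence $|(He)_i-\nu_i|\le\sqrt{\mu_+c_j}$ for all $i$. Now let $i\notin S$ and $\zeta=\Pi_{S\cup\{i\}}e-\Pi_Se$. Comparing $S$ with $S\cup\{i\}$ gives $|\zeta|_H^2\ge c_{j+1}-c_j$. On the other hand,
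\[
|\zeta|_H^2=\zeta\cdot\nu=\zeta_i\nu_i\le|\nu_i|\,|\zeta|_H/\sqrt{\mu_-}.
\]
Therefore $|\nu_i|\ge\sqrt{\mu_+c_j}+2\kappa$. It follows that $(He+\xi)_i$ is nonzero and has the sign of $\nu_i$. So $\nu_i\dot e_i\le0$ for every $i$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $e=y-x$. Fix $\bar x\in\cK$. Let $I=I(\bar x)$, let $J$ be its complement, and let $H=\nabla^2_{II}f(\bar x)$. If $I$ or $J$ is empty, the corresponding estimates below are omitted. Choose $\varrho,c>0$ such that, on the ball of radius $3\varrho$ about $\bar x$,
\[
|\partial_jf|\ge2c\quad(j\in J),\qquad\|\nabla^2_{II}f-H\|\le\frac1{2C_H}.
\]
Suppose that $\|x(t_0)-\bar x\|\le\varrho$ and that $a:=\|e(t_0)\|+\delta\le\min\{\varrho,c\}$. For $\tau\le\varrho$, both curves stay in this ball on $[t_0,t_0+\tau]$. Let $e_I^*$ and $e_J^*$ be the suprema of $\|e_I\|$ and $\|e_J\|$ on that interval.

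For every $\epsilon\ge0$, the function $\se$ is $1/c$-Lipschitz on $[c,\infty)$ and on $(-\infty,-c]$. Hence
\[
e_J^*\le a+\frac\tau c\big(L(e_I^*+e_J^*)+a\big).
\]
For $i\in I$, the monotonicity of $\se$ gives $\dot e_i\,(\partial_if(y)-\partial_if(x)+\xi_i)\le0$ with $\|\xi\|\le\delta$. The second factor differs from $(He_I)_i$ by at most $e_I^*/(2C_H)+Le_J^*+\delta$. Lemma~\ref{lem:lyap} then yields
\[
e_I^*\le2C_H(a+Le_J^*).
\]
For small $\tau$ these two inequalities imply $e_I^*+e_J^*\le C_1a$. Here $\tau$ and $C_1$ depend only on $f$ and $\bar x$.

Finitely many of the open balls of radius $\varrho$ cover $\cK$, so $\tau$, $C_1$ and the smallness threshold for $a$ can be chosen uniformly. Iterating the estimate $\lceil T/\tau\rceil$ times proves the proposition when $\|e(0)\|+\delta$ is below a positive constant depending on $f,\cK,T$. Above that constant, the claim follows from $\|e(t)\|\le\|e(0)\|+2T$.
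\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:quad}}\label{app:lower}

In this appendix $T=1$, and $m,s,\bar u$ have their original definitions for all $\alpha,\beta$. We often drop the index $n$.

\subsection{Coordinates with a positive gradient}
Suppose that $g_0,\dots,g_k\ge P\ge2K\ell$. Then $\hat s_k\ge P$, and \eqref{eq:close} gives
\begin{equation}\label{eq:crude}
|u_k-\se(g_k)|\le\frac{|\hat m_k-g_k|+|\omega_k\hat s_k-g_k|}{\omega_k\hat s_k}\le C\Big(\frac\ell P+1-\omega_k\Big),\qquad 0\le1-\omega_k\le\alpha^k .
\end{equation}
We also need the accumulated difference $Z_N=\sum_{k=0}^N(u_k-\se(g_k))$.

\begin{lemma}\label{lem:pos}
Suppose that $g_0,\dots,g_N\ge P\ge\max\{2K\ell,\sqrt\epsilon\}$.
\begin{enumerate}
\item[(a)] $Z_N=\theta\log(g_N/g_0)-\sum_{k=0}^N\Gamma_k+O(1+N\ell)$, and $|\Gamma_k|\le C\ell^2/P^2$.
\item[(b)] If $\beta\le\alpha$ and all $g_k\le5P$, then $\Gamma_k\ge0$ and $\Gamma_k+\Gamma_{k+1}\ge c(g_{k+1}-g_k)^2/P^2$.
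\item[(c)] If $g_k=\partial_if(x_k)$ along a run on $f$ and $(N+1)\eta\le1$, then $\cE\ge\min\{P,\eta|Z_N|\}/(1+4L)$.
\end{enumerate}
The constants in (a) and (b) depend only on $\alpha,\beta$.
\end{lemma}

\begin{proof}
(a) Since $\ell\le P$, we have $g_0\le(1+k)g_j$ for $j\le k$. By \eqref{eq:start}, the ratios $m_k/\hat m_k$ and $s_k^2/\hat s_k^2$ are at least $1-\lambda$ and equal $1+O((1+k)^2\lambda^k)$. As $u_k\le U$, this gives $\sum_k|u_k-\bar u_k|\le C$. Now sum \eqref{eq:id}. On $[P,\infty)$ we have $\se'\le1$, so $|\se(s_k)-\se(g_k)|\le K\ell$. Since $\epsilon\le P$, we have $\Psi_N-\Psi_{-1}=\log(g_N/g_0)+O(1)$. The bound on $\Gamma_k$ is \eqref{eq:Gamma}.

(b) Here $\theta\ge0$ and $s_k\le5P$, so Lemma~\ref{lem:id} gives $\Gamma_k\ge c(s_{k-1}-g_k)^2/P^2$. Since $s_k$ lies between $s_{k-1}$ and $g_k$, we have $|g_{k+1}-g_k|\le|g_{k+1}-s_k|+|g_k-s_{k-1}|$. The claim follows.

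(c) With $t_1=(N+1)\eta$,
\[
\eta Z_N=x^\epsilon_i(t_1)-X_i(t_1)+\int_0^{t_1}\big[\se(\partial_if(x^\epsilon))-\se(\partial_if(X))\big]\,dt .
\]
If $L\cE\le P/2$, both arguments of $\se$ lie in $[P/2,\infty)$, where $\se'\le4$. Then $\eta|Z_N|\le(1+4L)\cE$. Otherwise $\cE>P/(2L)$.
\end{proof}

\subsection{Prescribing the gradients}
The next lemma realizes a whole sequence of perturbed runs as exact runs on a single function.

\begin{lemma}\label{lem:graft}
Let $F\in C^\infty(\RR^2)$ and $\eta_n\to0$. For each $n$, let $x_{k,n}$ be the points produced by \eqref{eq:alg} from the inputs $g_k=\nabla F(x_{k,n})+h_{k,n}$, for $0\le k\le N_n\le1/\eta_n$. Assume that these points are uniformly bounded and that $\|h_{k,n}\|\le a_n\eta_n$ with $a_n$ bounded.

Then there is a function $f$ on $\RR^4$ satisfying \eqref{A} such that, along a subsequence, these points and inputs are the first two coordinates of the iterates and gradients of exact runs on $f$. The last two coordinates of the initial points tend to $(3,3)$.

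If $a_n\to0$ and $\nabla^2F$ is positive definite on $[-5,5]^2$, then $f$ can be taken $C^2$ with positive definite Hessian on $[-5,5]^4$. If also $a_n=O(\eta_n^j)$ for every $j$, then $f\in C^\infty$.
\end{lemma}

\begin{proof}
Pass to a subsequence and renumber it so that $10^n\eta_n\to0$. Let $v_{k,n}$ be the iterates of the algorithm on $\frac12\|v\|_2^2$, $v\in\RR^2$, from $(3,3+10^{-n})$. While a coordinate stays in $[1,4]$, its updates lie in $[1/5,U]$ and satisfy \eqref{eq:crude} with $P=1$ and $\ell=U\eta_n$. On this interval $0\le\se'\le1/4$. By Gronwall's inequality, up to time $1$ the coordinate stays within $O(\eta_n)$ of the solution of $\dot v=-\se(v)$, and in particular it stays in $[1,4]$. The two exact solutions differ by an amount in $[e^{-1/4}10^{-n},10^{-n}]$.

Consider the balls of radius $\eta_n/11$ about the points $p_{k,n}=(x_{k,n},v_{k,n})$. For fixed $n$ they are disjoint, because $v_1$ decreases by at least $\eta_n/5$ at each step. For large $n$ they lie in the slab $\frac12 10^{-n}\le v_2-v_1\le2\cdot10^{-n}$. After discarding finitely many $n$, all the balls are therefore disjoint.

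Let $\psi$ be smooth, equal to $1$ near $0$ and supported in the open ball of radius $1/11$. Define
\[
f(x,v)=F(x)+\tfrac12\|v\|_2^2+\sum_{n,k}\langle h_{k,n},x-x_{k,n}\rangle\,\psi\Big(\frac{(x,v)-p_{k,n}}{\eta_n}\Big).
\]
The terms of the sum have disjoint supports, and their derivatives of order $j$ are $O(a_n\eta_n^{2-j})$. So the sum converges in $C^1$ and has a Lipschitz gradient, and
\[
\nabla f(p_{k,n})=(\nabla F(x_{k,n})+h_{k,n},\ v_{k,n}).
\]
Hence the $p_{k,n}$ are exact iterates. If $a_n\to0$, the sum converges in $C^2$, and its Hessian is as small as we like once more values of $n$ are discarded. Under the last hypothesis it converges in every $C^j$. Finally, cut $f$ off outside a large cube.
\end{proof}

We first use this to treat very small $\epsilon$.

\begin{lemma}\label{lem:fast}
Let $\alpha\ne\beta$ and $\eta_n\to0$, and suppose that $\Lambda_n:=\min\{1,\eta_n\log(1/\epsilon_n)\}\ge\eta_n^{2/3}$. There are $c>0$ and $f\in C^\infty(\RR^4)$, satisfying \eqref{A} and with positive definite Hessian on $[-5,5]^4$, such that the following holds. Along a subsequence, and for convergent initial points in $[-4,4]^4$, the uniform distance on $[0,1]$ from $X_n$ to every $1$-Lipschitz curve is at least $c\Lambda_n$.
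\end{lemma}

\begin{proof}
Let $\phi(t)=t-\frac\kappa2(t-3)^2$ and $F(x)=\frac12x_1^2+\frac12(x_2-\phi(x_1))^2$. Fix $\kappa>0$ so small that $\nabla^2F$ is positive definite on $[-5,5]^2$. We will make the iterates follow the graph of $\phi$, whose slope exceeds $1$ to the left of $3$. Let $N=\lfloor t_0\sqrt\Lambda/\eta\rfloor$, where $t_0>0$ is a small constant.

Let $\zeta_k$ be the iterates of \eqref{eq:alg} on $t^2/2$, with $\epsilon$ replaced by $0$, from $\zeta_0=3+\eta/(2\omega_0)$. By Lemma~\ref{lem:bdd} and \eqref{eq:close}, $\zeta_k-\zeta_{k+1}=\eta(1+O(\eta))/\omega_k$, and so $\zeta_k=3-k\eta+O(\eta)$. Define
\[
w_k=\omega_k\,\frac{\phi(\zeta_k)-\phi(\zeta_{k+1})}{\eta}=1+O((k+1)\eta).
\]
Since $\zeta_0-\zeta_1=\eta/\omega_0$ and $\zeta_0+\zeta_1=6$, we have $w_0=1$.

Next we construct positive scalar inputs $g_k$ with $\hat m_k/\hat s_k=w_k$. Take $g_0=\sqrt\epsilon$. Define $\alpha_k,\beta_k$ by $1-\alpha_k=(\sum_{j\le k}\alpha^j)^{-1}$ and $1-\beta_k=(\sum_{j\le k}\beta^j)^{-1}$, so that
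\begin{equation}\label{eq:rec}
\hat m_k=\beta_k\hat m_{k-1}+(1-\beta_k)g_k,\qquad\hat s_k^2=\alpha_k\hat s_{k-1}^2+(1-\alpha_k)g_k^2 .
\end{equation}
For $k\ge1$ write $g_k=\xi_k\hat s_{k-1}$. The requirement becomes $G_k(w_{k-1},\xi_k)=w_k$, where
\[
G_k(w,\xi)=\frac{\beta_kw+(1-\beta_k)\xi}{\sqrt{\alpha_k+(1-\alpha_k)\xi^2}} .
\]
We have $G_k(1,1)=1$ and $|\partial_\xi G_k(1,1)|=|\alpha_k-\beta_k|\ge|\alpha-\beta|(1-\alpha)(1-\beta)$. The first two derivatives of $G_k$ are bounded near $(1,1)$ uniformly in $k$. For small $t_0$, the implicit function theorem therefore gives solutions $\xi_k=1+O((k+1)\eta)$ for $k\le N$, with constants independent of $t_0$. The ratio $\hat s_k/\hat s_{k-1}$ lies between $1$ and $\xi_k$, so after decreasing $t_0$,
\[
\big|\log(\hat s_k/\sqrt\epsilon)\big|\le C\eta N^2\le Ct_0^2\log(1/\epsilon)\le\tfrac14\log(1/\epsilon).
\]
Thus $\epsilon^{3/4}\le\hat s_k\le\epsilon^{1/4}$ and $g_k=O(\epsilon^{1/4})$.

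Now run \eqref{eq:alg} with the true $\epsilon$, from $(\zeta_0,\phi(\zeta_0))$, on the inputs $(\zeta_k,g_k)$. Restoring $\epsilon$ changes each update by $O(\epsilon^{1/4})$, so the $k$-th iterate is $(\zeta_k,\phi(\zeta_k))+O(\epsilon^{1/4})$. Since $\nabla F(\zeta_k,\phi(\zeta_k))=(\zeta_k,0)$, the inputs differ from the gradients of $F$ at the iterates by $O(\epsilon^{1/4})$. This is smaller than every power of $\eta$, because $\epsilon\le\exp(-\eta^{-1/3})$. Lemma~\ref{lem:graft} now provides $f$.

In time $N\eta$, the second coordinate travels the distance
\[
\phi(3)-\phi(3-N\eta)+O(\eta)=N\eta+\tfrac12\kappa t_0^2\Lambda+O(\eta).
\]
A $1$-Lipschitz curve travels at most $N\eta$, and $\Lambda/\eta\to\infty$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
If $R=O(\eta)$ along a subsequence, take $f=\frac12\|x\|_2^2$ and $x_0=(3,3,3,3)$. On $[0,\eta)$ the flow moves at speed at least $1/2$ while $X$ is constant, so $\cE\ge\eta/2$. We may therefore assume that $R/\eta\to\infty$. Along a subsequence, one of the following three cases holds.

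\paragraph{Case 1: $r$ is the largest term of $R$}
Then $r/\eta\to\infty$, so $\epsilon/\eta\to0$ and hence $\beta\le\alpha$. Choose $a=a_n\to0$ so slowly that $a^2/b_n$, $a^2r/\eta$ and $a/\eta^{1/3}$ all tend to infinity. For a large constant $K_1$, let
\[
P=K_1\max\{\sqrt\epsilon,\eta^{2/3}\},\qquad N=\lfloor1/\eta\rfloor-1 .
\]
Then $P\to0$ and $\eta^2/P^2=r/K_1^2$. Each of $\eta$, $\epsilon/P$ and $\eta^2/P^2$ is at most $P/K_1$.

Write $p=x_2-x_1$ and let $F=\frac12x_1^2+\frac12p^2$. Start from $(3,3+3P)$ and use the perturbations $h_k=(0,(-1)^ka\eta)$. Superscripts will denote coordinates. The input $g_k^{(1)}$ is the value of $x_1-p$ at step $k$, and $g^{(2)}_k=p_k+(-1)^ka\eta$. By Lemma~\ref{lem:bdd} we may take $\ell=C\eta$.

We claim that, for large $n$,
\begin{equation}\label{eq:boot}
g^{(1)}_k\in[1,4]\quad\text{and}\quad g_k^{(2)}\in[P,5P]\qquad\text{for }k\le N .
\end{equation}
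Suppose this holds for $k\le j$. We apply Lemma~\ref{lem:pos}(a) to both coordinates and use $1-\se(g)\le\epsilon/g$. This gives
\begin{equation}\label{eq:sums}
\eta\sum_{k\le j}u_k^{(1)}=(j+1)\eta+O(\eta),\qquad
\eta\sum_{k\le j}u_k^{(2)}=(j+1)\eta+O(P/K_1),
\end{equation}
with constants independent of $K_1$. Hence $|p_{j+1}-3P|\le P$ if $K_1$ is large, and $g^{(1)}_{j+1}=3-(j+1)\eta+o(1)$. This proves \eqref{eq:boot} by induction.

By \eqref{eq:crude}, $|p_{k+1}-p_k|=\eta|u_k^{(1)}-u_k^{(2)}|\le C\eta(\eta^{1/3}+\alpha^k)$. So $|g^{(2)}_{k+1}-g^{(2)}_k|\ge a\eta$ for $N/2\le k<N$ and large $n$. Parts (a) and (b) of Lemma~\ref{lem:pos}, for the second coordinate, give
\[
-\eta Z_N\ge c\,a^2\eta^2/P^2-C\eta\ge c'a^2r .
\]
Take $f$ from Lemma~\ref{lem:graft}. Since $P\ge r\ge R/3$, Lemma~\ref{lem:pos}(c) gives $\cE\ge c''a^2R\ge b_nR$ for large $n$.

\paragraph{Case 2: the logarithmic term is the largest, and $\epsilon\ge\eta^2$}
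Then $\theta\neq0$ and $\epsilon\to0$. Take $f=\frac12\|x\|_2^2$, start every coordinate at $1/2$, and let $P=\epsilon^{1/4}\ge\sqrt\eta$. Until a coordinate drops below $P$, Lemma~\ref{lem:bdd} allows $\ell=U\eta$, and \eqref{eq:crude} gives $u_k=1+o(1)+O(\alpha^k)$. The last index $N$ before this drop thus satisfies $N\eta\to1/2$ and $P\le g_N\le2P$. Since $N\ell^2/P^2=O(1)$, Lemma~\ref{lem:pos}(a) gives
\[
Z_N=-\tfrac\theta4\log(1/\epsilon)+O(1).
\]
For large $n$ we have $\eta\log(1/\epsilon)\le2\eta\log(1/\eta)\le P$. Lemma~\ref{lem:pos}(c) then gives $\cE\ge c\,\eta\log(1/\epsilon)\ge cR/3$.

\paragraph{Case 3: the logarithmic term is the largest, and $\epsilon<\eta^2$}
Then $\alpha\ne\beta$ and $\eta\log(1/\epsilon)\ge r=\eta^{2/3}$. Since $x^\epsilon$ is $1$-Lipschitz, Lemma~\ref{lem:fast} gives $\cE\ge c\min\{1,R/3\}$. This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:quad}}
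We follow Case 1, with the same $P$ and $N$. The oscillation now comes from a $2$-periodic orbit of the kind described by \citet{MWE}. Put
\[
p=\partial_2f=x_2-x_1+x_3,\qquad q=\partial_3f=x_2-x_1+2x_3 .
\]
Then $\partial_1f=x_1-p$ and $2p=x_2-x_1+q$. Start from the point with $x_1=3$, $p=3P$ and $q=\eta$.

Suppose that the inclusions in \eqref{eq:boot} hold for $k\le j$, where now $g_k^{(2)}=p_k$. Since $\omega_k=1$, \eqref{eq:crude} gives $u_k^{(1)}-u_k^{(2)}=O(\eta^{1/3})$ for these $k$. Let $Q_k=(-1)^kq_k/\eta$ and $S_k=\hat s_k^{(3)}/\eta$. Then $Q_0=S_0=1$, and by \eqref{eq:rec}
\[
S_k^2=\alpha_kS_{k-1}^2+(1-\alpha_k)Q_k^2,\qquad Q_{k+1}=-Q_k+\frac{2Q_k}{S_k+\epsilon/\eta}+O(\eta^{1/3}).
\]
Without the terms $\epsilon/\eta$ and $O(\eta^{1/3})$, every map $(Q_k,S_{k-1})\mapsto(Q_{k+1},S_k)$ fixes $(1,1)$. As $k\to\infty$ these maps converge in $C^1$ near $(1,1)$, and the Jacobian of the limit at that point is
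\[
\begin{pmatrix}2\alpha-1&-2\alpha\\1-\alpha&\alpha\end{pmatrix}.
\]
Its determinant is $\alpha<1$, and its trace satisfies $|3\alpha-1|<1+\alpha$. So its spectral radius is less than $1$. In a suitable norm, all but finitely many of the maps are therefore uniform contractions on a fixed ball about $(1,1)$, and the remaining ones are Lipschitz there. The omitted terms are uniformly $o(1)$. Hence $Q_k=1+o(1)$ for $k\le j+1$, uniformly in $j$.

In particular $q_{j+1}=O(\eta)$. Now \eqref{eq:sums} and $2p=x_2-x_1+q$ continue the induction as in Case 1, so \eqref{eq:boot} holds. Moreover, for $k<N$,
\[
|p_{k+1}-p_k|=\tfrac12|q_{k+1}-q_k|+o(\eta)=(1+o(1))\eta .
\]
Lemma~\ref{lem:pos} gives $-\eta Z_N\ge c\eta^2/P^2-C\eta$ for the second coordinate. Since $r/\eta\to\infty$, part (c) of that lemma gives $\cE\ge c'r$. \qed

\section{Proof of necessity in Theorem~\ref{thm:three}}\label{app:three}

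Every solution of the signGD flow is $1$-Lipschitz. If $\beta<\alpha$ and $\eta_n\log(1/\epsilon_n)\not\to0$, then $\Lambda_n$ is bounded away from $0$ along a subsequence, and Lemma~\ref{lem:fast} gives a counterexample.

Now let $\beta>\alpha$, and suppose that $\epsilon_n=O(\eta_n)$ along a subsequence. We use the fact that geometrically decaying gradients then produce updates larger than $1$, which also underlies the example of \citet{XL}. Here the decay is restarted periodically. For $\max\{\beta,\sqrt\alpha\}<q\le1$, let
\[
W(q)=\frac{1-\beta}{1-\beta/q}\sqrt{\frac{1-\alpha/q^2}{1-\alpha}} .
\]
Then $W(1)=1$ and $W'(1)=\theta<0$, so we can fix $q<1$ with $W(q)>1$. For an integer $N_0$ and a constant $K_2$, consider the scalar inputs $g_k=K_2\,\epsilon\,q^{j}$, where $j=k\bmod N_0$. Separating the current period from the earlier ones gives
\[
\frac{\hat m_k}{K_2\epsilon}\ge(1-\beta)q^j\sum_{i=0}^j(\beta/q)^i,\qquad
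\frac{\hat s_k^2}{(K_2\epsilon)^2}\le\frac{1}{1-\alpha^{j+1}}\Big(\frac{(1-\alpha)q^{2j}}{1-\alpha/q^2}+\alpha^{j+1}\Big).
\]
Hence $\hat m_k/\hat s_k\ge W_j$, where the positive numbers $W_j$ depend only on $j,q,\alpha,\beta$ and tend to $W(q)$. Choose $N_0$ so that the mean of $W_0,\dots,W_{N_0-1}$ exceeds $1$. Since $\hat s_k\ge K_2\epsilon q^{N_0}$, we have
\[
u_k\ge\frac{W_j}{1+q^{-N_0}/K_2}.
\]
For large $K_2$, the mean of $u_k$ over every period is thus at least $1+c$, with $c>0$ independent of $n$. Also $u_k\le K_2$.

Apply Lemma~\ref{lem:graft} with $F=0$, initial point $0$ and $h_k=(0,g_k)$ for $k\le1/\eta$. This is allowed because $g_k\le K_2\epsilon=O(\eta)$. We obtain a single function $f$ satisfying \eqref{A}, and convergent initial points, for which the second coordinate of $X_n$ travels at least $1+c-o(1)$ in time $1$. So the distance from $X_n$ to every solution of the signGD flow is at least $c/2-o(1)$ along a subsequence. \qed

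\end{document}
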